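\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\sign}{\mathop{\rm sign}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title{The worst-case selection bias of the Dantzig selector for Cox's proportional hazards model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Cox's model refitted on the covariates chosen by the Dantzig selector. There are $p\ge n$ bounded covariates and $S$ fixed nonzero coefficients. The information matrix has eigenvalues bounded away from zero and compatibility factor above $\kappa$, and the tuning parameter satisfies $\sqrt{\log p/n}\ll\gamma\ll1$. Thresholding at $c\gamma$ retains at most $m=\lceil 2S/(c\kappa^2)\rceil-1$ irrelevant covariates. Whenever $m\ge1$, we construct a model in which a refitted nonzero coefficient and the Breslow estimator have errors of exact order $\sqrt{\log p/n}$. If $m,S\ge2$ and covariates may depend on time, the standardized errors come within any fixed factor of $\sqrt{2m\log p}$, which is the upper bound for every rule that adds $m$ irrelevant covariates. Under the same conditions, refitting is always $\sqrt n$-consistent after the thresholded Lasso in Cox's model, and after the thresholded Dantzig selector in Gaussian linear regression.
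\end{abstract}

\section{Introduction}

The proportional hazards model of \cite{cox} is often fitted in two stages: covariates are selected first, and the partial likelihood is then maximized over their coefficients. For a fixed set of covariates, \cite{ag} established the asymptotic normality of this estimator and of the Breslow estimator. We ask how badly these conclusions can fail when the set is chosen by the Dantzig selector.

The Dantzig selector and its two-stage version were introduced for linear regression by \cite{ct}, and \cite{brt} showed that it obeys error bounds parallel to those of the Lasso. For Cox's model, such bounds are due to \cite{huang} for the Lasso and to \cite{afl} and \cite{fn} for the Dantzig selector. \cite{fuji} thresholded the latter at its tuning parameter $\gamma$. He stated that, for fixed sparsity $S$ and an asymptotically positive compatibility factor, the true model is selected and the refitted estimators are asymptotically normal. For other models, \cite{ft} proved selection consistency with a threshold that depends on a matrix factor. \cite{bellec} and \cite{vdg18} showed that the compatibility factor cannot be removed from prediction bounds for the Lasso.

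Selecting a wrong model need not damage inference. \cite{zws} gave conditions under which the Lasso in linear regression selects an essentially deterministic set, so that ordinary intervals remain valid. At the other extreme, the intervals of \cite{berk} protect against every selection rule, including one that searches for the largest test statistic. For models of bounded size they are wider by a factor of order $\sqrt{\log p}$; see \cite{bbn} for upper and lower bounds. The methods of \cite{fnl} and \cite{ybs} for Cox's model do not rely on refitting, and our examples do not concern them.

We will show that the Dantzig selector for Cox's model can be as harmful as the worst selection rule, although all true coefficients are fixed. We assume bounded covariates, an information matrix with eigenvalues bounded away from zero and compatibility factor above $\kappa$, $p\ge n$, and $\sqrt{\log p/n}\ll\gamma\ll1$. For the threshold $c\gamma$, put
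\begin{equation}\label{m}
m:=\left\lceil\frac{2S}{c\kappa^2}\right\rceil-1 .
\end{equation}
Known arguments show that at most $m$ irrelevant covariates are selected, and that the standardized errors after refitting are at most $(\sqrt{2m}+o_p(1))\sqrt{\log p}$. Our main results, Theorems \ref{main} and \ref{breslow}, are converses. If $m\ge1$, there is a model with time-independent covariates in which the errors have exact order $\sqrt{\log p/n}$. Thus $2S/\kappa^2$ is the sharp multiplier both for selection consistency and for $\sqrt n$-consistency, and the statements of \cite{fuji} need an additional condition. If $m,S\ge2$ and covariates may depend on time, the constant $\sqrt{2m}$ is also sharp.

The example uses two features of the problem. The constraint set is not convex, and its curvature forces the estimator to choose a single member of a large group of exchangeable covariates. That choice is decided by fluctuations of the observed information, which depends on the survival times and can be almost perfectly correlated with the score. We also prove that no such example exists for the thresholded Lasso in Cox's model, or for the thresholded Dantzig selector in Gaussian linear regression.

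Section 2 contains the setup and the conditions. The upper bounds and the example for the regression parameter are in Section 3, and the Breslow estimator is treated in Section 4. Section 5 gives the two comparisons.

We write $\|\cdot\|_q$ for the $l_q$ norm, and $\|A\|_\infty$ for the largest absolute entry of a matrix. Superscripts denote coordinates, and $v_T$ and $A_{T,T}$ are restrictions to an index set $T$. The unit vectors are $e_j$, and $\one$ is a vector of ones. ``With high probability'' means with probability tending to one.

\section{Preliminaries}
\subsection{Model setup}

Individual $i=1,\dots,n$ has a survival time $T_i$, a censoring time $C_i$ and a predictable $\mathbb R^p$-valued covariate process $Z_i$ on $[0,1]$, where $p=p_n$. Put $X_i=T_i\wedge C_i$, $Y_i(t)=1_{\{X_i\ge t\}}$, $N_i(t)=1_{\{T_i\le t\wedge C_i\}}$ and $\bar N=\sum_iN_i$. The processes $N_i$ have no common jumps and have compensators
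\[
A_i(t)=\int_0^tY_i(s)\exp(\beta_0^TZ_i(s))\lambda_0(s)\,ds .
\]
Let $M_i=N_i-A_i$, $\Lambda_0(t)=\int_0^t\lambda_0(s)ds$, $T_0=\{j:\beta_0^j\ne0\}$ and $S=|T_0|\ge1$. Define
\begin{gather*}
S_n^{(l)}(\beta,t)=\sum_{i=1}^nY_i(t)Z_i(t)^{\otimes l}\exp(\beta^TZ_i(t)),\quad l=0,1,2,\\
l_n(\beta)=\frac1n\sum_{i=1}^n\int_0^1\{\beta^TZ_i(t)-\log S_n^{(0)}(\beta,t)\}\,dN_i(t).
\end{gather*}
The function $l_n$ is concave. Its gradient is $U_n$ and its Hessian is $-J_n$. The tuning parameter is $\gamma=\gamma_n$, and we put $\rho:=\sqrt{\log p/n}$.

\subsection{Regularity conditions and matrix conditions}

\begin{assumption}\label{reg}
(i) $T_0$ and $\beta_{0T_0}$ do not depend on $n$.

(ii) $\|Z_i(t)\|_\infty\le K_1$ for a constant $K_1$, and $\Lambda_0(1)<\infty$.

(iii) There are deterministic functions $s_n^{(l)}$, with $\inf_{n,t}s_n^{(0)}(t)>0$, such that
\[
\sup_t\|n^{-1}S_n^{(l)}(\beta_0,t)-s_n^{(l)}(t)\|_\infty\to^p0,\quad l=0,1,2.
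\]

(iv) $p\ge n$, $\gamma\to0$ and $\rho/\gamma\to0$.
\end{assumption}

Condition (iv) covers the choice $\gamma\asymp n^{-a}\log p\to0$, $a\le1/2$, in \cite{fuji}. The information matrix and its compatibility factor are
\[
I_n=\int_0^1\Big\{s_n^{(2)}-\frac{(s_n^{(1)})^{\otimes2}}{s_n^{(0)}}\Big\}(t)\,\lambda_0(t)\,dt,\qquad
\kappa(T_0;I_n)=\inf_{0\ne h\in C_{T_0}}\frac{(S\,h^TI_nh)^{1/2}}{\|h_{T_0}\|_1},
\]
where $C_{T_0}=\{h:\|h_{T_0^c}\|_1\le\|h_{T_0}\|_1\}$.

\begin{assumption}\label{mat}
(i) $\liminf_n\kappa(T_0;I_n)>\kappa$, where $\kappa>0$ is a given number.

(ii) The smallest eigenvalue of $I_n$ is bounded away from zero.
\end{assumption}

Condition (ii) implies (i) for some $\kappa$. It is not assumed by \cite{fuji}. Our examples satisfy it, so their failure is not caused by an asymptotically singular refit. The next lemma collects standard facts.

\begin{lem}\label{basic}
Under Assumption \ref{reg}, the following hold.

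(i) $\max_jE|U_n^j(\beta_0)|^2=O(1/n)$ and $\|U_n(\beta_0)\|_\infty=O_p(\rho)$.

(ii) For every fixed $K$, uniformly in $\|h\|_1\le K\gamma$,
\[
\|J_n(\beta_0+h)-I_n\|_\infty=o_p(1),\qquad \|U_n(\beta_0+h)+I_nh\|_\infty=o_p(\gamma).
\]

(iii) Let $m\ge0$ be fixed. If $\mathcal H_n$ is a deterministic set of $O(p^m)$ vectors with bounded $l_1$ norms and $h^TI_nh\le1$, then $\max_{h\in\mathcal H_n}h^TU_n(\beta_0)\le(\sqrt{2m}+o_p(1))\rho$.
\end{lem}

\begin{proof}
A martingale $\mathcal M$ starting at zero, with jumps bounded by $a$, satisfies
\begin{equation}\label{bern}
P(\mathcal M(1)\ge x,\ \langle\mathcal M\rangle(1)\le v)\le\exp\{-x^2/(2v+2ax)\};
\end{equation}
see Lemma 2.1 of \cite{vdg95}. Define $\tilde I_n$ like $I_n$, with $n^{-1}S_n^{(l)}(\beta_0,\cdot)$ in place of $s_n^{(l)}$. Its entries are bounded, and $\|\tilde I_n-I_n\|_\infty=o_p(1)$. The variable $h^TU_n(\beta_0)$ is the terminal value of a martingale with jumps at most $2K_1\|h\|_1/n$ and predictable variation $h^T\tilde I_nh/n$. Since $\rho\to0$, (i) and (iii) follow from \eqref{bern} and a union bound.

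The entries of $J_n(\beta_0)-\tilde I_n$ are terminal values of martingales whose jumps and variations are $O(1/n)$, so they are uniformly $O_p(\rho)$. The third derivatives of $l_n$ are bounded by $8K_1^3$. This gives the first part of (ii), and the second follows by integration and (i).
\end{proof}

\section{The estimator for the regression parameter}
\subsection{The size of the selected model}

Let $\hat\beta_n$ be any global minimizer of $\|\beta\|_1$ subject to $\|U_n(\beta)\|_\infty\le\gamma$. For a constant $c>0$, put
\[
\hat T_n=\{j:|\hat\beta_n^j|>c\gamma\}.
\]
The following is the usual cone argument. A version with the same constant for linear models is contained in Theorem 2.2 of \cite{ft}.

\begin{prop}\label{size}
Under Assumptions \ref{reg} and \ref{mat}(i), the vector $h=\hat\beta_n-\beta_0$ satisfies
\[
\|h_{T_0^c}\|_1\le\|h_{T_0}\|_1<2S\gamma/\kappa^2
\]
with high probability. Hence $T_0\subset\hat T_n$ and $|\hat T_n\setminus T_0|\le m$ with high probability, where $m$ is given by \eqref{m}. In particular, $P(\hat T_n=T_0)\to1$ if $c\ge2S/\kappa^2$.
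\end{prop}

\begin{proof}
With high probability $\beta_0$ is feasible. Then $\hat\beta_n$ exists and $h\in C_{T_0}$. Put $a=2S\gamma/\kappa^2$. If $\|h_{T_0}\|_1\ge a$, let $g=ah/\|h_{T_0}\|_1$. Lemma \ref{basic} and the concavity of $l_n$ give
\begin{align*}
\{\kappa^2(T_0;I_n)/S-o_p(1)\}a^2&\le g^T\{U_n(\beta_0)-U_n(\beta_0+g)\}\\
&\le g^T\{U_n(\beta_0)-U_n(\hat\beta_n)\}\le(1+o_p(1))\,2a\gamma .
\end{align*}
Since $2a\gamma=\kappa^2a^2/S$, this has probability tending to zero. The other assertions follow because $\gamma\to0$ and $m$ is the largest integer strictly below $2S/(c\kappa^2)$.
\end{proof}

\subsection{The upper bound after an arbitrary selection}

Let $\hat\beta_n^{(2)}$ maximize $l_n$ over the vectors supported on $\hat T_n$. Write $\hat I=(I_n)_{\hat T_n,\hat T_n}$, and define the standardized errors
\[
\mathcal E_n^j=\frac{\sqrt n\,(\hat\beta_n^{(2)j}-\beta_0^j)}{\{(\hat I^{-1})_{jj}\}^{1/2}},\quad j\in T_0 .
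\]
The next bound is the counterpart for Cox's model of the counting bound in Lemma 2.4 of \cite{bbn}.

\begin{prop}\label{upper}
Let Assumptions \ref{reg} and \ref{mat}(ii) hold and let $m\ge0$ be fixed. Let $\hat T_n$ be any random set such that $T_0\subset\hat T_n$ and $|\hat T_n\setminus T_0|\le m$ with high probability. Then $h=\hat\beta_n^{(2)}-\beta_0$ satisfies
\begin{equation}\label{refit}
h_{\hat T_n}=\{\hat I^{-1}+o_p(1)\}\,U_n(\beta_0)_{\hat T_n},\qquad n\,h^TI_nh\le(2m+o_p(1))\log p .
\end{equation}
In particular, $|\mathcal E_n^j|\le(\sqrt{2m}+o_p(1))\sqrt{\log p}$.
\end{prop}

\begin{proof}
Consider the ball $\|g\|_2\le\gamma$ of vectors supported on $\hat T_n$. By Lemma \ref{basic}(ii), with high probability $g\mapsto l_n(\beta_0+g)$ is strictly concave on this ball and $g^TU_n(\beta_0+g)<0$ on its boundary. So the maximizer exists, is unique and lies in the ball. Integrating $J_n$ from $\beta_0$ to $\hat\beta_n^{(2)}$ gives the first formula.

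It follows that $(h^TI_nh)^{1/2}$ is $1+o_p(1)$ times the maximum of $g^TU_n(\beta_0)$ over the vectors $g$ supported on $\hat T_n$ with $g^TI_ng=1$. For each of the $O(p^m)$ possible supports, take an $\varepsilon$-net of this ellipsoid, of bounded size, in the norm defined by $I_n$. Passing to the net loses at most a factor $1-\varepsilon$. Lemma \ref{basic}(iii) gives the second formula, and the Cauchy--Schwarz inequality gives the last assertion.
\end{proof}

By Lemma \ref{basic}(ii), using the observed information $J_n(\hat\beta_n^{(2)})$ in place of $I_n$ changes $\mathcal E_n^j$ only by a factor $1+o_p(1)$.

\subsection{The construction of the example}\label{example}

Fix $S,m\ge1$ and sequences $p,\gamma$ satisfying Assumption \ref{reg}(iv). Individuals are independent and identically distributed, and we omit the index $i$. We take $\lambda_0=1$ and censor everyone at time $1$. Divide $p-S-m$ indices into $m$ blocks whose sizes differ by at most one. They are written $(\ell,j)$, where $\ell=1,\dots,m$ is the block.

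Let $V^1,\dots,V^S$, $\pi_0,\dots,\pi_m$ and $\xi_{\ell j}$ be uniform on $\{\pm1\}$, and let $\omega$ be uniform on $\{\pm1,\dots,\pm m\}$, all independent. Given these variables, the survival time has hazard $\exp(\one^TV)$. Put
\[
\chi_\ell=1_{\{\omega=\ell\}}-1_{\{\omega=-\ell\}},\qquad\sigma_\ell=1_{\{\omega=-\ell\}},\qquad d=EA(1)=EM(1)^2 .
\]
A \emph{profile} is a function $f(t,V)$ that is a left-continuous step function of $t$ and satisfies
\[
E\int_0^1f^2\,dA=1,\qquad EF>0,\quad\text{where }F:=\int_0^1f\,dA .
\]
The constant $d^{-1/2}$ is a profile. We write $r(f)=E[FM(1)]/(d\,EF^2)^{1/2}$.

\begin{lem}\label{profile}
There are profiles with $r(f)$ arbitrarily close to $1$, and profiles with $r(f)$ arbitrarily close to $-1$.
\end{lem}

\begin{proof}
As $f$ ranges over all step functions, $F=e^{\one^TV}\int_0^Xf(t,V)dt$ ranges over the functions of $(X,V)$ that are continuous and piecewise linear in $X$ and vanish at $X=0$. These are dense among the square integrable functions of $(X,V)$, because $P(X=0)=0$. The variable $M(1)=1_{\{X<1\}}-Xe^{\one^TV}$ is such a function and has mean zero. Choose $F$ within $\varepsilon/2$ of $\pm M(1)+\varepsilon$ in $L^2$. Then $EF>0$, and it remains to normalize $f$.
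\end{proof}

The example has the following parameters, none of which depends on $n$: profiles $f_1,\dots,f_m$; numbers $B,q,\alpha,k,\delta>0$ and $\iota\ge0$; and a vector $\nu\in\mathbb R^m$ with $0<|\nu_\ell|\le1$. We require that
\begin{equation}\label{slack}
k/2+q(m\alpha+k+\delta^2)<2 .
\end{equation}
Put $\delta_\ell=\delta|\nu_\ell|\sqrt{2m/d}$ and
\[
v_\ell=(1+k/2)e_1+\iota\nu_\ell(e_2-e_1)\in\mathbb R^S,\qquad
\zeta_{\ell j}=\sqrt{\alpha/d}\,\pi_0+\sqrt{k/d}\,\pi_\ell+\delta_\ell\sigma_\ell\xi_{\ell j}+\nu_\ell .
\]
If $S=1$, we take $\iota=0$ and omit the second term of $v_\ell$. With $T_0=\{1,\dots,S\}$, the covariates are
\begin{align*}
Z_{T_0}&=BV,\\
Z^{S+\ell}(t)&=\sqrt{m/(kq)}\;\chi_\ell f_\ell(t,V),\\
Z^{\ell j}(t)&=v_\ell^TZ_{T_0}+kZ^{S+\ell}(t)+\zeta_{\ell j}.
\end{align*}
This is a Cox model with $\beta_{0T_0}=\one/B$ and all other coefficients zero. Since $\one^Tv_\ell=1+k/2>1$, moving weight from $T_0$ to block $\ell$ reduces the $l_1$ norm. The constraint on the score of $Z^{S+\ell}$ will determine how much weight is moved.

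We use the coordinates $(b,z)$ defined by
\[
z_{\ell j}=\beta^{\ell j},\quad Q_\ell=\sum_jz_{\ell j},\quad b_{T_0}=\beta_{T_0}+\sum_\ell Q_\ell v_\ell,\quad b^{S+\ell}=\beta^{S+\ell}+kQ_\ell .
\]
This linear map and its inverse are bounded in $l_1$, uniformly in $n$. With $W=(Z^1,\dots,Z^{S+m})^T$, we have $\beta^TZ=b^TW+z^T\zeta$. The true value corresponds to $(b_0,0)$. The vector $G_n:=\partial l_n/\partial b$ consists of the first $S+m$ coordinates of $U_n$.

Take $s_n^{(l)}=n^{-1}ES_n^{(l)}(\beta_0,\cdot)$. Independence gives
\begin{equation}\label{quad}
\beta^TI_n\beta=b^THb+\alpha\Big(\sum_\ell Q_\ell\Big)^2+k\sum_\ell Q_\ell^2+\delta^2\sum_{\ell,j}\nu_\ell^2z_{\ell j}^2,
\end{equation}
where $H=\diag(B^2\mathcal I,(kq)^{-1},\dots,(kq)^{-1})$ and $\mathcal I$ is the information matrix of $V$. The matrix $\mathcal I$ depends only on $S$. It is positive definite and invariant under permutations, so $\mathcal I\one=\phi\one$ for some $\phi>0$. Finally, put $s^{(0)}(\beta,t)=E[Y(t)e^{\beta^TZ(t)}]$ and
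\[
l(\beta)=E\int_0^1\beta^TZ\,dN-\int_0^1\log s^{(0)}(\beta,t)\,dEN(t).
\]

\begin{lem}\label{check}
The example satisfies Assumptions \ref{reg} and \ref{mat}(ii), and
\begin{equation}\label{compat}
\kappa(T_0;I_n)\ge\frac{\sqrt S\,(1-k/2-2\iota)}{\alpha^{-1/2}+K_2/B},
\end{equation}
where $K_2$ depends only on $S$. Moreover, the second and third partial derivatives of $l_n-l$ in $(b,z)$ are $O_p(\rho)$, uniformly in the indices and in $\|b-b_0\|_1+\|z\|_1\le1$.
\end{lem}

\begin{proof}
The form \eqref{quad} controls $\|b\|_2^2$, $\|Q\|_2^2$ and $\|z\|_2^2$, and hence $\|\beta\|_2^2$. This gives Assumption \ref{mat}(ii). Since $\|v_\ell-e_1\|_1\le k/2+2\iota$, every $\beta\in C_{T_0}$ satisfies
\[
(1-k/2-2\iota)\|\beta_{T_0}\|_1\le\|b_{T_0}\|_1+\Big|\sum_\ell Q_\ell\Big|\le(K_2/B+\alpha^{-1/2})(\beta^TI_n\beta)^{1/2}.
\]
This is \eqref{compat}.

Let $K\ge1$ bound the coordinates of $(W,\zeta)$, and let $\Psi$ be a product of $r\ge0$ of them. Consider the supremum over $t$ of the absolute difference between the sample mean and the expectation of $\Psi(t)Y(t)e^{\one^TV}$. There is a fixed finite partition of $[0,1]$ on whose pieces $\Psi$ is constant in time. After symmetrization and ordering by $X_i$, Doob's inequality on each piece bounds the mean of the supremum by $O(K^rn^{-1/2})$. There are at most $p^r$ products of length $r$. By the bounded differences inequality and a union bound, with high probability all these suprema are $O(K^r\sqrt{r+1}\,\rho)$, simultaneously in $r$.

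Now expand $\exp\{(b-b_0)^TW+z^T\zeta\}$ in a power series. It follows that $n^{-1}S_n^{(0)}-s^{(0)}$ and its derivatives up to order three are $O_p(\rho)$, uniformly in $t$, in the indices, and on any $l_1$ ball of fixed radius. This proves Assumption \ref{reg}(iii), and the other parts of that assumption are immediate. Since $s^{(0)}$ is bounded below on the ball, the same estimate holds for the derivatives of $\log S_n^{(0)}-\log s^{(0)}$. The derivatives of $\log s^{(0)}$ are uniformly bounded and have uniformly bounded variation in $t$, and $\sup_t|\bar N(t)/n-EN(t)|=O_p(n^{-1/2})$. Integration by parts gives the last assertion.
\end{proof}

\subsection{The covariates selected in the example}

Let $\eta\in\mathbb R^{S+m}$ have its first $S$ entries equal to $1$ and the others equal to $-1/2$. Put
\[
w=H^{-1}\eta,\qquad R_{\ell j}=-w^T\frac{\partial G_n}{\partial z_{\ell j}}(b_0,0).
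\]
The first $S$ entries of $w$ equal $1/(B^2\phi)$ and the others equal $-kq/2$. Each $R_{\ell j}$ is a linear combination of entries of the observed information $J_n(\beta_0)$.

\begin{prop}\label{structure}
With high probability, every Dantzig selector in the example has support $T_0\cup\{(\ell,\hat\jmath_\ell):\ell=1,\dots,m\}$, with exactly one index from each block. Moreover,
\[
\hat\beta_n^{\ell\hat\jmath_\ell}=(q+o_p(1))\gamma,\qquad R_{\ell\hat\jmath_\ell}=\max_jR_{\ell j}-o_p(\rho).
\]
\end{prop}

\begin{proof}
All statements in this proof hold with high probability. The error terms are uniform in the choice of the minimizer and of the indices.

\emph{Step 1: the first-order solution.} By Proposition \ref{size}, $\|\hat\beta_n-\beta_0\|_1=O(\gamma)$. On $l_1$ balls of radius $O(\gamma)$ around $\beta_0$, Lemma \ref{basic}(ii) and \eqref{quad} give
\begin{equation}\label{lin}
\begin{split}
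G_n&=-H(b-b_0)+o_p(\gamma),\\
\partial l_n/\partial z_{\ell j}&=-\alpha\textstyle\sum_{\ell'}Q_{\ell'}-kQ_\ell-\delta^2\nu_\ell^2z_{\ell j}+o_p(\gamma).
\end{split}
\end{equation}
The entries of $\beta_{T_0}$ are positive on these balls. Using $\one^Tv_\ell=1+k/2$, we obtain the identity
\begin{equation}\label{norm}
\|\beta\|_1=\eta^Tb+\Pi(\beta),\qquad
\Pi(\beta):=\sum_\ell\Big(|\beta^{S+\ell}|+\frac{\beta^{S+\ell}}2\Big)+\sum_{\ell,j}(|z_{\ell j}|-z_{\ell j})\ge0 .
\end{equation}

Take any indices $\mathbf j=(j_1,\dots,j_m)$ and any $y\in\mathbb R^{S+m}$ with $\|y\|_\infty\le\gamma$. The vectors supported on $T_0\cup\{(\ell,j_\ell):\ell\le m\}$ are parametrized by $b$, through $z_{\ell j_\ell}=b^{S+\ell}/k$. By \eqref{lin}, the continuous map $b\mapsto b+H^{-1}(G_n-y)$ sends the closed ball of radius $\gamma$ around $b_0-H^{-1}y$ into itself. Brouwer's theorem gives a vector $\tilde\beta=\tilde\beta(\mathbf j,y)$ supported on this set, with $G_n(\tilde\beta)=y$ and $\|\tilde\beta-\beta_0\|_1=O(\gamma)$.

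Suppose that $y=\gamma\{\sign(w)+o_p(1)\}$. Then $\tilde Q_\ell=(q+o_p(1))\gamma$, so $\Pi(\tilde\beta)=0$. Since $U_n^{\ell j}=v_\ell^T(G_n)_{T_0}+kG_n^{S+\ell}+\partial l_n/\partial z_{\ell j}$, we also have
\[
U_n^{\ell j}(\tilde\beta)/\gamma=1-k/2-q\big(m\alpha+k+\delta^2\nu_\ell^21_{\{j=j_\ell\}}\big)+o_p(1).
\]
By \eqref{slack}, this lies in $(-1,1)$. Thus $\tilde\beta$ is feasible.

By \eqref{lin} and \eqref{norm}, $\|\beta\|_1-\|\beta_0\|_1=-w^TG_n(\beta)+\Pi(\beta)+o_p(\gamma)$. Write $\Pi=\Pi(\hat\beta_n)$. Comparing $\hat\beta_n$ with $\tilde\beta(\mathbf j,\gamma\sign(w))$ gives
\[
\{\gamma\|w\|_1-w^TG_n(\hat\beta_n)\}+\Pi\le o_p(\gamma).
\]
Both terms are nonnegative, and $w$ has no zero entry. Therefore
\[
G_n(\hat\beta_n)=\gamma\{\sign(w)+o_p(1)\},\qquad\Pi=o_p(\gamma),\qquad\hat Q_\ell=(q+o_p(1))\gamma .
\]

\emph{Step 2: a second-order comparison.} For arbitrary $\mathbf j$, now take $\tilde\beta=\tilde\beta(\mathbf j,G_n(\hat\beta_n))$. It is feasible by Step 1. Define
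\[
L_\ell(z)=\sum_j\log\cosh(\delta_\ell z_{\ell j}),
\]
and put $\Delta b=\hat b-\tilde b$, $\Delta z=\hat z-\tilde z$ and $\Delta L=L(\hat z)-L(\tilde z)$.

Integrating out $\pi$ and $\xi$ shows that $s^{(0)}(\beta,t)$ is a function of $z$ alone multiplied by
\[
E\Big[Y(t)\exp\Big\{b^TW(t)+\sum_\ell\sigma_\ell L_\ell(z)\Big\}\Big].
\]
Hence $\partial l/\partial b=g(b,L(z))$, where $g$ is a smooth function on $\mathbb R^{S+2m}$ that does not depend on $n$. Its derivative at $(b_0,0)$ is $-(H,\Gamma)$, where column $\ell$ of $\Gamma$ is the information between $W$ and $\sigma_\ell$. The only nonzero entry of this column is in row $S+\ell$. It equals $-\sqrt{m/(kq)}\,EF_\ell/(2m)<0$. Consequently $\theta:=\Gamma^Tw$ has positive entries.

Since $L$ has zero gradient at $z=0$, Lemma \ref{check} shows that the entries of $\partial_zG_n(b_0,0)$, and hence those of $R$, are uniformly $O_p(\rho)$. Write $G_n=g(b,L(z))+\partial_b(l_n-l)$, and expand both terms in the equation $G_n(\hat\beta_n)=G_n(\tilde\beta)$. The smoothness of $g$ and Lemma \ref{check} give
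\[
H\Delta b=-\Gamma\Delta L+\partial_zG_n(b_0,0)\Delta z+O_p(\gamma)\big(\|\Delta b\|_1+\|\Delta L\|_1+\rho\|\Delta z\|_1\big).
\]
It follows that $\|\Delta b\|_1=O_p(1)(\|\Delta L\|_1+\rho\|\Delta z\|_1)$. By optimality and \eqref{norm}, $\eta^T\Delta b+\Pi\le0$. Multiplying the expansion by $w^T$ therefore gives
\begin{equation}\label{opt}
-\theta^T\Delta L+\Pi\le R^T\Delta z+O_p(\gamma)\big(\|\Delta L\|_1+\rho\|\Delta z\|_1\big).
\end{equation}

Let $\hat z_\ell$ be block $\ell$ of $\hat z$, and put
\[
D_\ell=\log\cosh(\delta_\ell\|\hat z_\ell\|_1)-L_\ell(\hat z),\qquad D=\sum_\ell D_\ell,\qquad\Xi=\sum_\ell\big|\tilde Q_\ell-\|\hat z_\ell\|_1\big| .
\]
The function $\psi(x)=x^{-1}\log\cosh x$ has derivative at least $1/4$ near zero. In particular $L_\ell(\hat z)\le\delta_\ell\|\hat z_\ell\|_1\,\psi(\delta_\ell\|\hat z_\ell\|_\infty)$, and so
\begin{equation}\label{gap}
D_\ell\ge\tfrac14\delta_\ell^2\,\|\hat z_\ell\|_1\big(\|\hat z_\ell\|_1-\|\hat z_\ell\|_\infty\big)\ge0 .
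\end{equation}
We have $-\Delta L_\ell=D_\ell+O(\gamma)\Xi$. Also $k(\hat Q_\ell-\tilde Q_\ell)=\Delta b^{S+\ell}-\hat\beta_n^{S+\ell}$ and $0\le\|\hat z_\ell\|_1-\hat Q_\ell\le\Pi$, so that $\Xi=O(\|\Delta b\|_1+\Pi)$. Combining these facts with the bound on $\|\Delta b\|_1$ and absorbing the term $O_p(\gamma)\Xi$, we get
\begin{equation}\label{xi}
\Xi+\|\Delta L\|_1=O_p(1)\big(D+\Pi+\rho\|\Delta z\|_1\big).
\end{equation}
Substitution in \eqref{opt} gives, for a constant $c_0>0$ and every $\mathbf j$,
\begin{equation}\label{key}
c_0(D+\Pi)\le R^T\Delta z+O_p(\gamma\rho)\|\Delta z\|_1 .
\end{equation}

\emph{Step 3: two choices of $\mathbf j$.} First let $j_\ell=\hat\jmath_\ell$ maximize $|\hat z_{\ell j}|$. Then
\[
\|\Delta z\|_1\le2\sum_\ell\big(\|\hat z_\ell\|_1-\|\hat z_\ell\|_\infty\big)+\Pi+\Xi .
\]
Since $\|\hat z_\ell\|_1\ge q\gamma/2$, \eqref{gap} and \eqref{xi} imply that $\|\Delta z\|_1=O_p(1/\gamma)(D+\Pi)$. Now \eqref{key} gives $D+\Pi\le O_p(\rho/\gamma)(D+\Pi)$, and hence $D=\Pi=0$. By \eqref{gap} and \eqref{norm}, each block has one nonzero coefficient, equal to $\hat Q_\ell$, and all $\hat\beta_n^{S+\ell}$ vanish.

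Next let $j_\ell$ maximize $R_{\ell j}$. Both $\hat Q_\ell$ and $\tilde Q_\ell$ are $(q+o_p(1))\gamma$, so \eqref{key} gives
\[
0\le q\gamma\sum_\ell\big(R_{\ell\hat\jmath_\ell}-\max_jR_{\ell j}\big)+o_p(\gamma\rho).
\]
Every summand is nonpositive, which proves the last assertion.
\end{proof}

We next find the scores of the selected covariates. Put
\[
\bar W(t)=\frac{E[W(t)Y(t)e^{\one^TV}]}{E[Y(t)e^{\one^TV}]},\qquad x=\int_0^1w^T(W-\bar W)\,dA,
\]
and define $\bar V$ in the same way. The last $m$ entries of $\bar W$ vanish. On the event $\{\sigma_\ell=1\}$ we have
\begin{equation}\label{x}
x=\tfrac12\sqrt{mkq}\,F_\ell+\frac1{B\phi}\int_0^1\one^T(V-\bar V)\,dA .
\end{equation}
The last term has mean zero, so $E[\sigma_\ell x]>0$. Thus we may define
\[
r_\ell=\frac{E[\sigma_\ell xM(1)]}{\{E[\sigma_\ell x^2]\,E[\sigma_\ell M(1)^2]\}^{1/2}},\qquad a_\ell=\delta|\nu_\ell|\,r_\ell .
\]

\begin{lem}\label{curse}
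In the example,
\[
\frac{\partial l_n}{\partial z_{\ell\hat\jmath_\ell}}(b_0,0)=\sqrt2\,\rho\,(a_\ell+o_p(1)).
\]
Moreover, $r_\ell\to r(f_\ell)$ as $B\to\infty$ with the other parameters fixed. If $f_\ell$ is constant, then $r_\ell<0$ for all parameter values.
\end{lem}

\begin{proof}
Put $d\hat A_i=Y_ie^{\one^TV_i}d\bar N/S_n^{(0)}(\beta_0,\cdot)$, and let $\bar W_n$ be the sample version of $\bar W$. Differentiation gives
\[
R_{\ell j}=\frac1n\sum_i\hat x_i\zeta_{i\ell j},\qquad\frac{\partial l_n}{\partial z_{\ell j}}(b_0,0)=\frac1n\sum_i\hat M_i\zeta_{i\ell j},
\]
where $\hat x_i=\int_0^1w^T(W_i-\bar W_n)d\hat A_i$ and $\hat M_i=N_i(1)-\hat A_i(1)$. Both sets of weights sum to zero, and they depend only on $(V_i,\omega_i,X_i)_{i\le n}$. We have $\bar W_n\to\bar W$ and $\int_0^td\bar N/S_n^{(0)}(\beta_0,\cdot)\to t$, uniformly in probability. Integration by parts then gives
\[
\max_i\big(|\hat x_i-x_i|+|\hat M_i-M_i(1)|\big)=o_p(1).
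\]
In particular, the weights are bounded with high probability.

Fix $\ell$ and condition on $(V_i,\omega_i,X_i)_{i\le n}$. The parts of the two sums that involve $\pi$ are $O_p(n^{-1/2})$ and do not depend on $j$. The remaining parts are positive constant multiples of
\[
\mathcal R_j=\frac{\sum_i\sigma_{i\ell}\hat x_i\xi_{i\ell j}}{n\,E[\sigma_\ell x^2]^{1/2}},\qquad
\mathcal U_j=\frac{\sum_i\sigma_{i\ell}\hat M_i\xi_{i\ell j}}{n\,E[\sigma_\ell M(1)^2]^{1/2}} .
\]
For the score, the multiple is $\delta_\ell\sqrt{d/(2m)}=\delta|\nu_\ell|$. The pairs $(\mathcal R_j,\mathcal U_j)$ are conditionally independent, with variances $(1+o_p(1))/n$ and correlation $r_\ell+o_p(1)$. For every fixed $u\in\mathbb R$, Hoeffding's inequality gives
\begin{equation}\label{hoeff}
\max_j(\mathcal R_j+u\,\mathcal U_j)\le\sqrt2\,\rho\,\big\{(1+2ur_\ell+u^2)^{1/2}+o_p(1)\big\}.
\end{equation}

We also use Kolmogorov's lower exponential bound \citep[Theorem 5.2.2]{stout}. It states that if a sum of independent centered variables has variance one and summands bounded by $c_n$, and if $y_n\to\infty$ and $c_ny_n\to0$, then the sum exceeds $y_n$ with probability at least $\exp\{-(1+o(1))y_n^2/2\}$. We apply it to $\sqrt n\,\mathcal R_j$, with $c_n=O(n^{-1/2})$ and $y_n=(1-\varepsilon)\sqrt{2\log p}$. The block has about $p/m$ members, so $\max_j\mathcal R_j\ge\sqrt2\,\rho\,(1-o_p(1))$. By Proposition \ref{structure}, the same lower bound holds for $\mathcal R_{\hat\jmath_\ell}$. Subtracting it from \eqref{hoeff} gives
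\[
u\,\mathcal U_{\hat\jmath_\ell}\le\sqrt2\,\rho\,\{ur_\ell+u^2/2+o_p(1)\}.
\]
Taking small $u$ of both signs proves the first assertion.

The limit of $r_\ell$ follows from \eqref{x}. For the last assertion, note that $M(t-)=-A(t)=-te^{\one^TV}$ while the individual is at risk. For bounded predictable $\Psi$, integration by parts gives
\[
E\Big[M(1)\int_0^1\Psi\,dA\Big]=-E\int_0^1te^{\one^TV}\Psi(t)\,dA(t).
\]
This is negative for $\Psi=1$. It is nonpositive for $\Psi=\one^T(V-\bar V)$, because $\one^TV$ and $e^{\one^TV}$ have nonnegative covariance under every law. By \eqref{x}, $r_\ell<0$ for a constant profile.
\end{proof}

\subsection{The lower bound for the refitted estimator}

\begin{thm}\label{main}
Let $S\ge1$, $\kappa>0$ and $0<c<2S/\kappa^2$, and define $m\ge1$ by \eqref{m}. Let $p$ and $\gamma$ satisfy Assumption \ref{reg}(iv). There is a Cox model with independent and identically distributed individuals, satisfying Assumptions \ref{reg} and \ref{mat}, in which $1\in T_0$,
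\[
P(|\hat T_n\setminus T_0|=m)\to1\qquad\text{and}\qquad\frac{|\mathcal E_n^1|}{\sqrt{\log p}}\to^p\mathcal L
\]
for a constant $\mathcal L>0$. Also, $\sqrt{n/\log p}\,(\hat\beta_n^{(2)1}-\beta_0^1)$ converges in probability to a nonzero constant. The model can be chosen to have either of the following properties.

(i) The covariates do not depend on time. If $S\ge2$, they all have the same variance.

(ii) If $m\ge2$ and $S\ge2$, then $\mathcal L>\sqrt{2m}-\varepsilon$, where $\varepsilon>0$ is given in advance.
\end{thm}

\begin{proof}
Since $mc<2S/\kappa^2$, we can fix $q>c$ and $\alpha>\kappa^2/S$ with $mq\alpha<2$. Then \eqref{slack} holds when $\delta$ and $k$ are small. By \eqref{compat}, Assumption \ref{mat}(i) holds when $k$, $\iota$ and $1/B$ are small. Because $q>c$, Proposition \ref{structure} shows that $\hat T_n=T_0\cup\{(\ell,\hat\jmath_\ell):\ell\le m\}$ with high probability.

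In the selected model, write the linear predictor as
\[
b_{T_0}^TZ_{T_0}+\sum_\ell Q_\ell\big(kZ^{S+\ell}+\zeta_{\ell\hat\jmath_\ell}\big).
\]
By \eqref{quad}, the information matrix of $(b_{T_0},Q)$ is $\diag(B^2\mathcal I,\Sigma)$, where
\[
\Sigma=\alpha\one\one^T+\diag\big(\delta^2\nu_\ell^2+k+k/q\big)_{\ell\le m}.
\]
The scores of $W$ are $O_p(n^{-1/2})=o_p(\rho)$. Hence \eqref{refit} and Lemma \ref{curse} give
\begin{equation}\label{drift}
\hat b^{(2)}_{T_0}=\beta_{0T_0}+o_p(\rho),\qquad\hat Q^{(2)}=\sqrt2\,\rho\,\{\Sigma^{-1}a+o_p(1)\}.
\end{equation}
We have $\beta^1=b^1-u^TQ$, where $u=(1+k/2)\one-\iota\nu$. Therefore $(\hat\beta_n^{(2)1}-\beta_0^1)/\rho\to^p-\sqrt2\,u^T\Sigma^{-1}a$, and
\begin{equation}\label{limit}
\mathcal L=\frac{\sqrt2\,|u^T\Sigma^{-1}a|}{\{B^{-2}(\mathcal I^{-1})_{11}+u^T\Sigma^{-1}u\}^{1/2}} .
\end{equation}

For (i), take constant profiles, $\nu=\one$, a small $\delta$, and $k=1/(qdB^2)$. The first $S+m$ covariates then have variance $B^2$. The others have variance
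\[
B^2\{(1+k/2-\iota)^2+\iota^2+k^2\}+(\alpha+k+\delta^2)/d .
\]
If $S\ge2$, this equals $B^2$ for some positive $\iota=O(B^{-2})$. Take $B$ large. The vector $\Sigma^{-1}u$ is a positive multiple of $\one$, and all $a_\ell$ are negative by Lemma \ref{curse}. So $\mathcal L>0$.

For (ii), take $\nu=(1,\dots,1,-1/(m-1))^T$, so that $\sum_\ell1/\nu_\ell=0$. Fix small $\iota>0$ and $\delta>0$. By Lemma \ref{profile}, choose $f_\ell$ with $r(f_\ell)$ close to $\sign(\nu_\ell)$. Then take $k$ small, and finally $B$ large. In this way $(\Sigma,a,u,B^{-2})$ can be brought arbitrarily close to $(\Sigma_0,\delta\nu,\one-\iota\nu,0)$, where
\[
\Sigma_0=\alpha\one\one^T+\delta^2\diag(\nu_\ell^2).
\]
The vector $\Sigma_0^{-1}\nu$ has entries $1/(\delta^2\nu_\ell)$, and $\Sigma_0-\alpha\one\one^T$ is positive definite. Thus
\begin{equation}\label{sigma}
\nu^T\Sigma_0^{-1}\nu=m/\delta^2,\qquad\one^T\Sigma_0^{-1}\nu=0,\qquad\one^T\Sigma_0^{-1}\one\le1/\alpha .
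\end{equation}
At the limiting values, \eqref{limit} is at least $\sqrt2\,\iota m/(\delta^2/\alpha+\iota^2m)^{1/2}$. This exceeds $\sqrt{2m}-\varepsilon$ if $\delta$ was chosen small enough.
\end{proof}

\begin{rem}
In these models, the usual Wald interval for $\beta_0^1$ has coverage tending to zero. By Proposition \ref{structure}, the same set is selected by every threshold in $[0,c\gamma]$. So the conclusion also holds for refitting on the whole support of $\hat\beta_n$.
\end{rem}

\begin{rem}
\cite{fuji} uses $c=1$. Our examples satisfy his assumptions when the suprema over $\beta$ in his Assumption 2.1 are taken over $l_1$-bounded sets and the positivity condition there is read for $l=0$. (Over all of $\mathbb R^p$, the function $s^{(0)}$ is unbounded for nondegenerate covariates.) For every $\kappa^2<2S$, Theorem \ref{main} gives a model with $P(\hat T_n=T_0)\to0$. Thus his Theorems 3.2, 3.5 and 4.1 do not hold as stated. The proof of the first deduces $\|\hat\beta_n-\beta_0\|_\infty\le\gamma$ from a bound by a constant multiple of $\gamma$. Proposition \ref{size} restores selection consistency, and hence agreement with the fit on $T_0$, for $c\ge2S/\kappa^2$.
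\end{rem}

\begin{rem}
For $S\ge2$ and $m\ne1$, Proposition \ref{upper} and Theorem \ref{main} identify the worst-case constant as $\sqrt{2m}$. The supremum is over all models satisfying the assumptions with the given $S$ and $\kappa$. In particular, $K_1$, $\beta_{0T_0}$ and the eigenvalue bound in part (ii) depend on $\varepsilon$, though not on $n$. For $m=1$ or $S=1$, we have determined the worst-case rate for the coefficient but not the best constant.
\end{rem}

\section{The estimator for the cumulative baseline hazard function}

Fix $t\in(0,1]$ with $\Lambda_0(t)>0$. The Breslow estimator after selection and its standardized error are
\[
\hat\Lambda(t)=\int_0^t\frac{d\bar N(s)}{S_n^{(0)}(\hat\beta_n^{(2)},s)},\qquad
\mathcal E_n^\Lambda=\frac{\sqrt n\,\{\hat\Lambda(t)-\Lambda_0(t)\}}{\big\{\int_0^t\lambda_0/s_n^{(0)}\,ds+\mu_{\hat T_n}^T\hat I^{-1}\mu_{\hat T_n}\big\}^{1/2}},
\]
where $\mu=\int_0^t(s_n^{(1)}/s_n^{(0)})\lambda_0\,ds$. The denominator is the asymptotic standard deviation of \cite{ag} for the selected model.

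\begin{lem}\label{bexp}
Under the conditions of Proposition \ref{upper}, with $h=\hat\beta_n^{(2)}-\beta_0$,
\[
\hat\Lambda(t)-\Lambda_0(t)=-\mu^Th+o_p(\|h\|_1)+O_p(n^{-1/2}).
\]
In particular, $|\mathcal E_n^\Lambda|\le(\sqrt{2m}+o_p(1))\sqrt{\log p}$.
\end{lem}

\begin{proof}
With high probability, $n^{-1}S_n^{(0)}(\beta_0,s)$ exceeds a positive constant for all $s$. We may therefore insert the predictable indicator of this inequality in the integrals below. Consider the map $\beta\mapsto\int_0^td\bar N/S_n^{(0)}(\beta,\cdot)$. At $\beta_0$, it differs from $\Lambda_0(t)$ by a martingale of variance $O(1/n)$. Its gradient there is $-\int_0^tS_n^{(1)}(S_n^{(0)})^{-2}d\bar N$. In the $l_\infty$ norm, the compensator of the gradient is $-\mu+o_p(1)$, and its martingale part is $O_p(\rho)$ by \eqref{bern}. The second derivatives are bounded on the unit $l_1$ ball around $\beta_0$. Taylor's formula gives the expansion. The bound follows from \eqref{refit} and the Cauchy--Schwarz inequality.
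\end{proof}

\begin{thm}\label{breslow}
Let $S,\kappa,c,m,p,\gamma$ be as in Theorem \ref{main}, and fix $t\in(0,1]$.

(i) In the model constructed for Theorem \ref{main}(i), both $\sqrt{n/\log p}\,\{\hat\Lambda(t)-\Lambda_0(t)\}$ and $\mathcal E_n^\Lambda/\sqrt{\log p}$ converge in probability to nonzero constants.

(ii) If $m\ge2$, then for every $\varepsilon>0$ there is a model satisfying Assumptions \ref{reg} and \ref{mat} in which $|\mathcal E_n^\Lambda|/\sqrt{\log p}$ converges in probability to a constant greater than $\sqrt{2m}-\varepsilon$. If $S\ge2$, the same model can be used in Theorem \ref{main}(ii).
\end{thm}

\begin{proof}
The covariate $kZ^{S+\ell}+\zeta_{\ell j}$ has weighted mean $\nu_\ell$ among those at risk, at all times. So in the selected model,
\[
\mu^Th=\mu_{T_0}^T\big(\hat b^{(2)}_{T_0}-\beta_{0T_0}\big)+t\,\nu^T\hat Q^{(2)} .
\]
By \eqref{drift} and Lemma \ref{bexp},
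\[
\frac{\hat\Lambda(t)-\Lambda_0(t)}{\rho}\to^p-\sqrt2\,t\,\nu^T\Sigma^{-1}a,\qquad
\frac{\mathcal E_n^\Lambda}{\sqrt{\log p}}\to^p-\frac{\sqrt2\,t\,\nu^T\Sigma^{-1}a}{(\tau^2+t^2\nu^T\Sigma^{-1}\nu)^{1/2}} .
\]
Here $\tau^2$ is the asymptotic variance of the Breslow estimator fitted on $T_0$, which depends only on $S$ and $t$.

In (i), $\Sigma^{-1}\nu$ is a positive multiple of $\one$ and all $a_\ell$ are negative, so the limits are nonzero. For (ii), use the parameters of Theorem \ref{main}(ii), with $\iota=0$ if $S=1$. By \eqref{sigma}, the absolute value of the second limit can be brought arbitrarily close to $\sqrt2\,tm/(\delta^2\tau^2+t^2m)^{1/2}$. This tends to $\sqrt{2m}$ as $\delta\to0$.
\end{proof}

The bias of the Breslow estimator uses the nonzero means $\nu_\ell$ of the irrelevant covariates. The results of Section 3 are unchanged by centering.

\section{The comparison with the Lasso and the linear model}
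\subsection{The Lasso for the proportional hazards model}

The next proof compares the Lasso with a noiseless problem, as \cite{zws} do in linear regression.

\begin{thm}
Let Assumptions \ref{reg} and \ref{mat} hold, and let $c>0$. Define $\hat T_n$ by thresholding a minimizer of $-l_n(\beta)+\gamma\|\beta\|_1$ at $c\gamma$. Then $\|\hat\beta_n^{(2)}-\beta_0\|_1$ and $\hat\Lambda(t)-\Lambda_0(t)$ are $O_p(n^{-1/2})$.
\end{thm}

\begin{proof}
Write $\beta=\beta_0+\gamma u$, subtract from the criterion its value at $\beta_0$, and divide by $\gamma^2$. By Lemma \ref{basic}(ii), the resulting convex function differs by $o_p(1)$, uniformly on $l_1$ balls of fixed radius, from
\[
\Phi_n(u)=\tfrac12u^TI_nu+\sign(\beta_{0T_0})^Tu_{T_0}+\|u_{T_0^c}\|_1 .
\]
Let $\lambda>0$ be a lower bound for the eigenvalues of $I_n$. Then $\Phi_n(u)\ge\|u\|_1-2S/\lambda$ and $\Phi_n(0)=0$. Hence the deterministic minimizer $u_n$ of $\Phi_n$ has bounded $l_1$ norm. By convexity, the same holds with high probability for every rescaled Lasso solution $\hat u$. Strong convexity gives
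\[
\tfrac\lambda2\|\hat u-u_n\|_2^2\le\Phi_n(\hat u)-\Phi_n(u_n)=o_p(1).
\]
So with high probability $T_0\subset\hat T_n\subset T_0\cup\{j:|u_n^j|>c/2\}$. The last set is deterministic and has bounded size, so its scores are $O_p(n^{-1/2})$. Now apply \eqref{refit} and Lemma \ref{bexp}.
\end{proof}

\subsection{The Dantzig selector for the linear model}

Let $y=\mathbf Z\beta_0+\epsilon$, where $\epsilon$ is standard normal in $\mathbb R^n$ and $\mathbf Z$ is a deterministic matrix with columns $\mathbf z_j$. Put $l_n(\beta)=-\|y-\mathbf Z\beta\|_2^2/(2n)$ and $I_n=\mathbf Z^T\mathbf Z/n$. Define $\hat\beta_n=\hat\beta_n(y)$, $\hat T_n$ and $\hat\beta_n^{(2)}$ as in Section 3, taking the lexicographically smallest Dantzig selector if there are several.

The following proof does not show that $\hat T_n$ is nearly deterministic. It uses a translation property along active coordinates, whose Lasso version is familiar from the computation of degrees of freedom \citep{zht}.

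\begin{thm}
Let Assumptions \ref{reg}(i), \ref{reg}(iv) and \ref{mat} hold, and let the diagonal of $I_n$ be bounded. Put $g_j=\mathbf z_j^T\epsilon/\|\mathbf z_j\|_2$. Then for all $c>0$ and $x>0$,
\[
\limsup_{n\to\infty}P\big(|g_j|>x\text{ for some }j\in\hat T_n\setminus T_0\big)\le\Big(2+\frac{8S}{c\kappa^2}\Big)e^{-x^2/2}.
\]
Consequently, $\|\hat\beta_n^{(2)}-\beta_0\|_1=O_p(n^{-1/2})$.
\end{thm}

\begin{proof}
We first show that
\begin{equation}\label{shift}
\hat\beta_n(y+s\mathbf z_j)=\hat\beta_n(y)+se_j\qquad\text{whenever }|s|<|\hat\beta_n^j(y)| .
\end{equation}
Replacing $y$ by $y+s\mathbf z_j$ translates the feasible set by $se_j$. Near $\hat\beta_n(y)$, the difference $\|\beta+se_j\|_1-\|\beta\|_1$ is constant. So the right-hand side of \eqref{shift} is a local minimizer of $(\|\beta\|_1,\beta^1,\dots,\beta^p)$ in the lexicographic order. Because the feasible set and the norm are convex, it is the global minimizer.

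Put $K=2S/\kappa^2$. The proof of Proposition \ref{size} applies without change, so $\|\hat\beta_{nT_0^c}\|_1\le K\gamma$ with high probability. Since $\sqrt n\,\gamma\to\infty$, we have $x/\|\mathbf z_j\|_2\le c\gamma/2$ for all $j$ when $n$ is large. On the event $\{\pm g_j>x\}$, the translation $\epsilon\mapsto\epsilon\mp x\mathbf z_j/\|\mathbf z_j\|_2$ multiplies the Gaussian density by at least $e^{x^2/2}$. For $j\notin T_0$, \eqref{shift} therefore gives
\begin{align*}
&P\big(|g_j|>x,\ |\hat\beta_n^j|>c\gamma,\ \|\hat\beta_{nT_0^c}\|_1\le K\gamma\big)\\
&\qquad\le2e^{-x^2/2}\,P\big(|\hat\beta_n^j|>c\gamma/2,\ \|\hat\beta_{nT_0^c}\|_1\le(K+c/2)\gamma\big).
\end{align*}
At most $2K/c+1$ of the events on the right can occur together. Summing over $j\notin T_0$ proves the inequality.

With high probability, $\hat T_n$ contains $T_0$ and has bounded size, and then $(\hat\beta_n^{(2)}-\beta_0)_{\hat T_n}=\hat I^{-1}U_n(\beta_0)_{\hat T_n}$. The inequality just proved shows that this is $O_p(n^{-1/2})$.
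\end{proof}

\end{document}
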